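\documentclass[11pt]{article}
\usepackage{fullpage,times,natbib,amsthm,amsmath,amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bdel}{\boldsymbol{\delta}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\toP}{\stackrel{P}{\longrightarrow}}
\DeclareMathOperator{\Tr}{Tr}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
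\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}
\newcommand{\propref}[1]{Proposition~\ref{#1}}

\title{The Implicit Loss of the Max-Margin Predictor\\ on General Sub-Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a few input coordinates are concatenated with a very high-dimensional block, the max-margin predictor is known to implicitly minimize a weighted squared hinge loss (Shamir, 2022). We determine what happens when the dimension may be merely proportional to the sample size. We assume only that the high-dimensional block has sub-Gaussian marginals and a norm of constant order, and we allow the labels to be any noisy function of the input. In particular, we need no independence, no central limit theorem for projections and no concentration of quadratic forms. We prove that the prediction at a test point is asymptotically Gaussian, with a variance that depends on the point, and with a mean that minimizes a smoothed and weighted squared hinge loss. The mean, variance and weights are the unique solution of three explicit equations. These give the asymptotic margin and test error, and they decide whether the sample is separable with a margin of the natural order. As a consequence, the effective rank condition from linear regression is necessary for benign overfitting in classification, for every distribution in this class. Once it holds, the predictions are those of the weighted squared hinge minimizer. For isotropic features, this replaces the earlier requirement $d\gg m^3\log d$ by $d\gg m$, which is optimal.
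\end{abstract}

\section{Introduction}

A predictor that interpolates its training set drives many different losses to zero at once, so it is not clear in advance which population objective it ends up optimizing. \citet{shamir2022} answered this question for inputs $\bx\in\reals^d$ made of an arbitrary block $\bx_{|k}$ of $k$ coordinates and a high-dimensional block $\bx_{|d-k}$. In classification, the first $k$ coordinates of the max-margin predictor $\hat\bw$ asymptotically minimize
\begin{equation}\label{eq:shamir}
\bv~\mapsto~\E\left[\frac{[1-y\bx_{|k}^\top\bv]_+^2}{\norm{\bx_{|d-k}}^2}\right].
\end{equation}
Benign overfitting then comes down to whether this loss is a good surrogate for the misclassification error.

That result asks very little about the shape of the distribution, but it asks a lot of the dimension. With $m$ examples and a Gaussian block it needs $d\gg m^3\log d$, and milder scalings were left open. A separate literature computes the exact error of $\hat\bw$ when $d$ is proportional to $m$, but only for data which are Gaussian or close to Gaussian in some strong sense. The weights in \eqref{eq:shamir} already show that the Gaussian formulas are wrong for general data. In this paper we find and prove the formula that replaces them. Informally, our results are as follows:
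\begin{itemize}[leftmargin=*]
\item At a test point $\bx$, the prediction $\bx^\top\hat\bw$ behaves like $\bx^\top\bw+\sigma(\bx)g$, where $g$ is a standard Gaussian and the deterministic vector $\bw$ minimizes
\[
\E\left[\frac{[1-y\bx^\top\bw-\sigma(\bx)g]_+^2}{s(\bx)}\right]+\frac{\norm{\bw_{|d-k}}^2}{m}~.
\]
Here $s$ and $\sigma^2$ are quadratic forms, determined by two further equations (\thmref{thm:main}). Thus the implicit squared hinge loss is not special to nearly orthogonal samples or to benign overfitting. It persists down to $d\asymp m$, where it is smoothed and its weights are no longer given by the norms.
\item The sample is separable with $\norm{\hat\bw}^2=O(m)$ if and only if these equations have a bounded solution. In that case the solution is unique, and it gives the asymptotic margin and test error.
\item Let $\Sigma$ be the second moment matrix of $\bx_{|d-k}$. Under random label flips, the condition $m\norm{\Sigma}_F^2\to0$ is \emph{necessary} for benign overfitting, whatever the target function and however small the constant noise rate. It is also \emph{sufficient} for the smoothing to vanish and the weights to reduce to those of \eqref{eq:shamir} (\thmref{thm:benign}).
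\end{itemize}

We set up the problem in Sec.~\ref{sec:prelim}, state the main theorem in Sec.~\ref{sec:main}, and apply it to benign overfitting in Sec.~\ref{sec:benign}. Sec.~\ref{sec:disc} discusses its limitations. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Related Work}

\citet{bartlett2020} characterized benign overfitting in well-specified linear regression through effective ranks of the covariance, and \citet{barzilai2026} recently treated general norms for inputs with independent coordinates. In classification, most results concern Gaussian or mixture models in which the samples are nearly orthogonal \citep{muthukumar2021,chatterji2021,hashimoto2025}. The squared hinge loss also appears in the analysis of Gaussian multi-index models by \citet{zhou2022}, and \citet{zhou2023} study a conditionally Gaussian model motivated by \citet{shamir2022}.

Exact asymptotics for separability and margins go back to \citet{cover1965} and \citet{gardner1988}. For Gaussian inputs, see \citet{candes2020} and \citet{montanari2019}. There are extensions of this theory to Gaussian mixtures \citep{loureiro2021} and, for robust regression, to elliptical-type designs \citep{elkaroui2018}. Universality theorems \citep{montanari2022,montanari2023} transfer the Gaussian formulas to sub-Gaussian features whose relevant projections are asymptotically normal. It is this normality assumption that we remove, and removing it changes the answer. Departures from universality were studied by \citet{mai2025} for linear factor mixtures, and by \citet{yaakoubi2026} for smooth losses and concentrated inputs, through a heuristic extension of the Gaussian min-max theorem (see also \citealp{zhang2026}). In the description of \citet{yaakoubi2026}, the analogues of $s$ and $\sigma$ are scalars.

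Equations with one parameter per input were derived non-rigorously by \citet{malzahn2003}, for bootstrap averages of support vector machines. Our equation for $s$ is a weighted and regularized form of the scatter equation of \citet{tyler1987}, and a related equation for subsampled matrix inverses appears in \citet{niu2025}. Our proof uses the leave-one-out expansion familiar from \citet{elkaroui2018}, and a comparison of overlapping samples in the spirit of \citet{chatterjee2008}. We are not aware of an earlier rigorous characterization of the max-margin predictor for $d\asymp m$ that relies on tail bounds alone.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} Following \citet{shamir2022}, $\bx_{|k}$ and $\bx_{|d-k}$ are the first $k$ and the last $d-k$ coordinates of $\bx$. For an example $(\bx,y)\in\reals^d\times\{-1,+1\}$ we abbreviate
\[
\bb=y\bx_{|k},\qquad \bz=y\bx_{|d-k},\qquad \Sigma=\E[\bz\bz^\top].
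\]
We write $[t]_+=\max\{t,0\}$, $\norm{\cdot}$ for Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, and $\norm{X}_q=(\E|X|^q)^{1/q}$ for a random variable $X$. The order $\preceq$ is the positive semidefinite order. The variable $g$ is a standard Gaussian independent of $(\bx,y)$, and $\Phi$ is its distribution function.

\textbf{Asymptotics.} For each sample size $m$ we have a dimension $d=d_m$ and a distribution, from which $m$ i.i.d.\ examples are drawn. Limits are as $m\to\infty$, and we usually omit the index $m$. ``With high probability'' means with probability tending to $1$.

\textbf{The max-margin predictor and benign overfitting.} If the sample is linearly separable, let
\[
\hat\bw=\arg\min_{\bw}\norm{\bw}\quad:\quad y_i\bx_i^\top\bw\ge1~~\text{for all } i\le m .
\]
This is the limit direction of gradient descent on the logistic loss \citep{soudry2018}. The test error of $\bw$ is $\mathrm{err}(\bw)=\Pr(y\bx^\top\bw\le0)$. We say that the labels have \emph{flip rate} $p\in(0,\frac12)$ if $y$ is obtained from some function $y^\circ(\bx)\in\{-1,+1\}$ by an independent flip with probability $p$. The Bayes error is then $p$, and overfitting is \emph{benign} if $\mathrm{err}(\hat\bw)\toP p$.

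\section{Asymptotic Characterization of the Max-margin Predictor}\label{sec:main}

We work under the following conditions.

\begin{assumption}\label{as:main}
There are constants $k\ge0$, $L\ge1$ and $p\in(0,\frac12]$, independent of $m$, such that:
\begin{enumerate}
\item $\E\norm{\bx_{|k}}^4\le L$ and $\E[\bx_{|k}\bx_{|k}^\top]\succeq I/L$.
\item $1/L\le\norm{\bx_{|d-k}}\le L$ almost surely.
\item $\E\exp\big(m(\be^\top\bx_{|d-k})^2/L^2\big)\le2$ for every unit vector $\be$.
\item $p\le\Pr(y=1\mid\bx)\le1-p$ almost surely.
\end{enumerate}
\end{assumption}

Conditions 2 and 3 say that the second block is spread over at least of order $m$ directions. They hold for the uniform distribution on a unit sphere of dimension $\Omega(m)$. They also hold for a Gaussian whose covariance has trace $\Theta(1)$ and norm $O(1/m)$, after discarding an event of exponentially small probability. They are preserved under arbitrary mixtures and, with a larger $L$, under conditioning on any event of constant probability. The two blocks may depend on each other in any way, and the labels may depend on all $d$ coordinates.

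Our description of $\hat\bw$ involves three deterministic objects: a vector $\bw\in\reals^d$, a positive definite matrix $Q$ and a positive semidefinite matrix $V$, both of size $d-k$. Given these, define
\[
s(\bx)=\bz^\top Q\bz,\qquad \sigma(\bx)=\sqrt{\bz^\top V\bz},\qquad T=y\bx^\top\bw+\sigma(\bx)g,\qquad \alpha=\frac{[1-T]_+}{s(\bx)}~.
\]
Note that $s$ and $\sigma$ do not depend on $y$. We call $(\bw,Q,V)$ a \emph{solution} if
\begin{align}
\bw&=\arg\min_{\bw'\in\reals^d}~\E\left[\frac{[1-y\bx^\top\bw'-\sigma(\bx)g]_+^2}{s(\bx)}\right]+\frac{\norm{\bw'_{|d-k}}^2}{m}~,\label{eq:w}\\
Q^{-1}&=I+m\,\E\left[\frac{\mathbf 1(T<1)}{s(\bx)}\,\bz\bz^\top\right],\label{eq:Q}\\
V&=m\,Q\,\E[\alpha^2\bz\bz^\top]\,Q~.\label{eq:V}
\end{align}
By convexity, \eqref{eq:w} is equivalent to $\E[\alpha\bb]=\mathbf 0$ and $\bw_{|d-k}=m\E[\alpha\bz]$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:main}, there is at most one solution for each $m$, and the following are equivalent:
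\begin{enumerate}[label=(\roman*)]
\item For some constant $K$, with high probability $\hat\bw$ exists and $\norm{\hat\bw}^2\le Km$.
\item For some constant $K$ and all large $m$, there is a solution with $\E[\alpha]\le K$.
\end{enumerate}
If they hold, then $\norm{\hat\bw}^2/m-\E[\alpha]\toP0$. Moreover, for any measurable functions $\varphi=\varphi_m(\bx,y,t)$ that are uniformly bounded and uniformly Lipschitz in $t$,
\begin{equation}\label{eq:law}
\E_{(\bx,y)}\big[\varphi(\bx,y,y\bx^\top\hat\bw)\big]-\E\big[\varphi(\bx,y,T)\big]~\toP~0~.
\end{equation}
\end{theorem}

The first expectation in \eqref{eq:law} is over a test example, with the training set held fixed. No regularity of $\varphi$ in $\bx$ is needed, so the theorem also describes the predictions on any subpopulation. In particular it gives the test error.

\begin{corollary}\label{cor:err}
Under Assumption~\ref{as:main} and condition (i), for every $\epsilon>0$, with high probability
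\[
\Pr(T\le-\epsilon)-\epsilon~\le~\mathrm{err}(\hat\bw)~\le~\Pr(T\le\epsilon)+\epsilon .
\]
If also $\inf_m\lambda_{\min}(m\Sigma)>0$, then $\mathrm{err}(\hat\bw)-\E\big[\Phi\big(-y\bx^\top\bw/\sigma(\bx)\big)\big]\toP0$.
\end{corollary}

Condition (i) says that the margin has the order natural to noisy labels. It holds whenever the Gram matrix of the $\bz_i$ has its smallest eigenvalue bounded away from $0$ with high probability, but this is not required, and $d$ may be smaller than $m$. The next example shows the new effects in a simple case.

\begin{example}
Suppose each example belongs to one of several groups, and $\bx_{|d-k}$ has one block of $d_j$ coordinates for each group $j$. Given $(\bx_{|k},y)$ and the group $j$, let $\bx_{|d-k}$ be uniform on the unit sphere of block $j$. By uniqueness and rotation invariance, a solution has $\bw_{|d-k}=\mathbf 0$, and $s,\sigma$ take constant values on each group:
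\[
s_j=1-\frac{m}{d_j}\Pr(\text{group } j,~T<1),\qquad
\sigma_j^2=\frac{m}{d_j}\,\E\big[\mathbf 1(\text{group } j)\,[1-T]_+^2\big].
\]
All the weights in \eqref{eq:shamir} equal $1$ here. The true weight $1/s_j$ is larger for a group whose support vectors use up more of its dimensions. With a single group and $k=0$, the second equation is solvable exactly when $d>m/2$, which is the threshold of \citet{cover1965}.
\end{example}

Let us explain informally where the equations come from. Write $\hat\bw=\sum_i\alpha_iy_i\bx_i$, and consider adding an example whose current margin is $T$. Giving it a coefficient $\alpha$ moves $\hat\bw_{|d-k}$ by about $\alpha R\bz$, where $R$ projects away from the existing support vectors. Its own margin therefore rises by $\alpha\,\bz^\top R\bz$. For a fixed $\bz$, this quadratic form concentrates over the randomness of the \emph{other} examples, around $s(\bx)$ with $Q\approx\E[R]$. This is why no concentration is needed from $\bz$ itself. Reaching margin $1$ requires $\alpha=[1-T]_+/s(\bx)$, and averaging over examples gives \eqref{eq:w} and \eqref{eq:Q}.

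The main difficulty is the Gaussian fluctuation and its covariance $V$. The usual derivations rely on Gaussian comparison inequalities or on leaving out a coordinate, and neither is available here. Instead, we train a smoothed predictor on two samples that share $n$ examples. We compute how the covariance of the two predictors changes as $n$ increases by one, and find that these increments telescope to \eqref{eq:V}. This shows that the equations hold approximately. A second argument couples any two approximate solutions so that they obey the same duality identity as two predictors trained on a common sample. That identity yields existence, uniqueness and stability, and lets us remove the smoothing.

\section{Implications for Benign Overfitting}\label{sec:benign}

The size of the Gaussian term in \thmref{thm:main} turns out to be governed by the single number
\[
\rho_m=m\norm{\Sigma}_F^2 .
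\]
Since $\Tr(\Sigma)\asymp1$, the condition $\rho_m\to0$ is the effective rank condition of \citet{bartlett2020} for regression. Let $\bw^\circ$ be the minimizer of
\begin{equation}\label{eq:wcirc}
\E\left[\frac{[1-y\bx^\top\bw]_+^2}{\norm{\bx_{|d-k}}^2}\right]+\frac{\norm{\bw_{|d-k}}^2}{m}~.
\end{equation}

\begin{theorem}\label{thm:benign}
Suppose Assumption~\ref{as:main} and condition (i) hold.
\begin{enumerate}
\item If $\rho_m\to0$, then $\E_{\bx}\big[\min\{1,|\bx^\top\hat\bw-\bx^\top\bw^\circ|\}\big]\toP0$.
\item Suppose the labels have flip rate $p\in(0,\frac12)$. For every $\rho>0$ there is a $\gamma>0$ such that, along any subsequence with $\rho_m\ge\rho$, we have $\mathrm{err}(\hat\bw)\ge p+\gamma$ with high probability.
\item Suppose in addition that $\lim_{\epsilon\to0}\limsup_m\Pr(|\bx^\top\bw^\circ|\le\epsilon)=0$. Then overfitting is benign if and only if
\[
\rho_m\to0\qquad\text{and}\qquad\Pr\big(y^\circ(\bx)\,\bx^\top\bw^\circ\le0\big)\to0 .
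\]
\end{enumerate}
\end{theorem}

Comparing with $\bw=\mathbf 0$ shows that $\norm{\bw^\circ_{|d-k}}^2\le L^2m$. Hence if $m\norm{\Sigma}\to0$, the second block of $\bw^\circ$ has a vanishing effect on predictions, and \eqref{eq:wcirc} reduces to \eqref{eq:shamir}. For an isotropic block we have $\rho_m\asymp m\norm{\Sigma}\asymp m/d$. So the characterization of \citet{shamir2022} holds as soon as $d/m\to\infty$, while for $d=O(m)$ no distribution covered by the theorem overfits benignly.

\section{Discussion}\label{sec:disc}

We have shown that on noisy sub-Gaussian data, the max-margin predictor behaves like the minimizer of a smoothed and weighted squared hinge loss, plus Gaussian noise. The weights and the noise level vary from one input to another, and the covariance of the data does not determine them. The covariance does determine whether the noise vanishes.

Several restrictions remain. We keep $k$ fixed and give no convergence rate. We also assume sub-Gaussian marginals and some label noise at every input, which the characterization in \citet{shamir2022} does not need in its regime of much larger dimension. Finally, our equations take the whole distribution as input and involve matrices of size $d-k$. It would be useful to know how well $s$ and $\sigma$ can be estimated from a single training set.

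\appendix
\section{Proofs}\label{app:proofs}

Unless stated otherwise, $c,C>0$ denote constants that depend only on $k,L,p$ and the relevant bound $K$, and $m$ is large. We split vectors of $\reals^d$ as $(\bv,\bu)\in\reals^k\times\reals^{d-k}$.

\subsection{Basic Estimates}

Condition 3 gives $m\Sigma\preceq L^2I$ and $\norm{\be^\top\bz}_q\le C_q\norm{\be}/\sqrt m$. Hence for any random variable $f$ and fixed matrix $X$,
\begin{equation}\label{eq:basic}
\begin{aligned}
\norm{m\E[f\bz]}&\le C\sqrt m\,\norm{f}_2, &\qquad \norm{m\E[f\bz\bz^\top]}&\le C\norm{f}_2,\\
\norm{m\E[f\bz\bz^\top]}_F&\le C\sqrt m\,\norm{f}_2, & \norm{\bz^\top X\bz}_2&\le C\norm{X}_F/\sqrt m .
\end{aligned}
\end{equation}
The first two follow from Cauchy--Schwarz. For the third, take an independent copy $(f',\bz')$; the squared norm is $m^2\E[ff'(\bz^\top\bz')^2]\le m^2\E[f^2(\bz^\top\bz')^2]$. The fourth follows from $|\bz^\top X\bz|\le L\norm{X\bz}$.

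By condition 1 and H\"older's inequality, $\E|\bv^\top\bb|\ge\norm{\bv}/L^2$. By condition 4, for any functions $f(\bx)$ and $\sigma(\bx)\ge0$,
\begin{equation}\label{eq:noise}
\E\big[[1-yf-\sigma g]_+\mid\bx\big]\ge\tfrac p3\,(1+|f|+\sigma),
\end{equation}
as one sees by restricting to $yf\le0$ and $g\le0$. Also, $[1-t]_+^2+[1+t]_+^2-t^2$ is convex and $g$ is symmetric. So if the denominators are bounded above, conditions 1, 3 and 4 make the objectives in \eqref{eq:w} and \eqref{eq:wcirc} strongly convex with respect to $\norm{\bv}^2+\norm{\bu}^2/m$, uniformly in $m$.

\begin{lemma}\label{lem:sample}
Let $Z$ have rows $\bz_1,\ldots,\bz_m$, and fix $K\ge1$. With probability at least $1-e^{-cm}$, we have $\norm{Z}\le C$, and every entrywise non-negative $\bbeta\in\reals^m$ with $\sum_i\beta_i\le Km$ and $\norm{Z^\top\bbeta}^2\le Km$ satisfies $\norm{\bbeta}^2\le Cm$. Moreover, with high probability, $\norm{\hat\bw}^2\le Km$ implies $\norm{\hat\bw_{|k}}\le C$.
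\end{lemma}
\begin{proof}
We use the standard decoupling argument (see \citealp{vershynin2010}). Let $N_n$ and $O_n$ be the suprema of $\norm{Z^\top\bbeta}$ and $|\sum_{i\ne j}\beta_i\beta_j\bz_i^\top\bz_j|$ over unit vectors with at most $n$ non-zero entries. At the cost of a factor $2$, the supremum $O_n$ can be restricted to a $\frac14$-net of size $9^n$ on each support $S$. The off-diagonal sum is $4$ times the average, over $U\subseteq S$, of
\[
\Big(\sum_{i\in U}\beta_i\bz_i\Big)^\top\Big(\sum_{j\in S\setminus U}\beta_j\bz_j\Big).
\]
Condition on the second vector, and let $\be$ be its direction. By condition 3, $\sum_{i\in U}(\be^\top\bz_i)^2\le t^2$ except with probability $2^ne^{-mt^2/L^2}$. A union bound gives $O_n\le8tN_n$, except with probability $(36em/n)^ne^{-mt^2/L^2}$.

Since $N_n^2\le L^2+O_n$, taking $n=m$ and $t=3L$ gives $\norm{Z}\le C$. Now take $t$ small and then $n=\lceil cm\rceil$ with $c$ small. This gives $O_n\le1/(2L^2)$, so $\norm{Z^\top\bbeta}^2\ge\norm{\bbeta}^2/(2L^2)$ for all $n$-sparse $\bbeta$. Split a vector as in the statement into $\bbeta'+\bbeta''$, where $\bbeta'$ holds the entries above $K/c$. Then $\bbeta'$ is $n$-sparse and $\norm{\bbeta''}^2\le K^2m/c$. Hence $\norm{\bbeta'}\le C(\norm{Z^\top\bbeta}+\norm{Z}\norm{\bbeta''})\le C\sqrt m$.

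For the last claim, the margin constraints give $\sum_i[-\hat\bw_{|k}^\top\bb_i]_+^2\le\norm{Z\hat\bw_{|d-k}}^2\le Cm$. For unit $\be\in\reals^k$ we have $\E[-\be^\top\bb]_+^2\ge p/L$. By the law of large numbers and a finite net, the empirical average is at least $p/(2L)$ for all such $\be$, with high probability.
\end{proof}

\subsection{Approximate Solutions and Their Coupling}

We will compare objects that satisfy approximate versions of Eqs.~(\ref{eq:w})--(\ref{eq:V}), for different losses. A \emph{state} consists of:
\begin{itemize}
\item a random variable $T=\bv^\top\bb+\bu^\top\bz+\sigma(\bx)g$, where $\bv,\bu$ are deterministic and $\sigma\ge0$;
\item a square-integrable $\alpha=\alpha(T;\bx)\ge0$, non-increasing and uniformly Lipschitz in $T$, with right derivative $\alpha'$;
\item a random variable $Y$, which is a function of $(\bx,y,g)$.
\end{itemize}
These model a test margin, a dual coefficient and a training margin respectively. To a state we associate
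\[
Q=(I-m\E[\alpha'\bz\bz^\top])^{-1}\preceq I,\qquad V=mQ\E[\alpha^2\bz\bz^\top]Q,\qquad W=(\bu/\sqrt m,~\alpha Q\bz).
\]
We view $W$ as an element of the Hilbert space $\reals^{d-k}\oplus L^2(\reals^{d-k})$, so that $\norm{W}^2=(\norm{\bu}^2+\Tr V)/m$. The \emph{defect} of the state is
\[
\frac{\norm{\bu-m\E[\alpha\bz]}}{\sqrt m}+\big\|\sigma-\sqrt{\bz^\top V\bz}\big\|_4+\big\|Y-T-\alpha\,\bz^\top Q\bz\big\|_2 .
\]
A solution is a state of defect $0$, with $Y=\max\{T,1\}$ and $\E[\alpha\bb]=\mathbf 0$.

\begin{lemma}\label{lem:pair}
Two states with defects at most $\delta\le1$ can be coupled, using the same $(\bx,y)$, so that for $i,j\in\{1,2\}$:
\begin{enumerate}[label=(\alph*)]
\item $\E[\alpha_i(Y_j-\bv_j^\top\bb)]=\langle W_i,W_j\rangle+O(\delta)$.
\item Both $T_1-T_2$ and $Y_1-Y_2$ are within $C\norm{W_1-W_2}+O(\delta)$ of $(\bv_1-\bv_2)^\top\bb$ in $L^2$.
\item $\norm{T_i-\bv_i^\top\bb}_4\le C\norm{W_i}+O(\delta)$.
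\end{enumerate}
Here $C$ depends only on $L$. The constants in $O(\delta)$ also depend on bounds for $\norm{\alpha_1}_2$, $\norm{\alpha_2}_2$ and the two Lipschitz constants.
\end{lemma}
\begin{proof}
Let $\tilde\sigma_i=\sqrt{\bz^\top V_i\bz}$. Consider the compact convex set of matrices $V_{12}$ with $\left(\begin{smallmatrix}V_1&V_{12}\\V_{12}^\top&V_2\end{smallmatrix}\right)\succeq0$. Given such a matrix, let $g_1,g_2$ be jointly Gaussian given $(\bx,y)$, with correlation $\bz^\top V_{12}\bz/(\tilde\sigma_1\tilde\sigma_2)$, or $0$ if the denominator vanishes. Map $V_{12}$ to $mQ_1\E[\alpha_1\alpha_2\bz\bz^\top]Q_2$. This map is continuous. It preserves the set, because the new block matrix is $m$ times the second moment of $(\alpha_1Q_1\bz,\alpha_2Q_2\bz)$. By Brouwer's theorem it has a fixed point, and we use the corresponding coupling. Then for all $i,j$,
\[
\E[\tilde\sigma_i\tilde\sigma_jg_ig_j\mid\bx,y]=\bz^\top V_{ij}\bz,\qquad\text{where}\quad V_{ij}:=mQ_i\E[\alpha_i\alpha_j\bz\bz^\top]Q_j .
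\]

Up to $\delta$ in $L^2$, $Y_j-\bv_j^\top\bb$ equals $\bu_j^\top\bz+\sigma_jg_j+\alpha_j\bz^\top Q_j\bz$. Both $\norm{\bu_j}/\sqrt m$ and $\norm{\sigma_j}_2$ are at most $C\norm{\alpha_j}_2+1$. Using Gaussian integration by parts in the second line, we get
\begin{align*}
\E[\alpha_i\,\bu_j^\top\bz]&=\bu_i^\top\bu_j/m+O(\delta),\\
\E[\alpha_i\,\sigma_jg_j]&=\E[\alpha_i'\,\bz^\top V_{ij}\bz]+O(\delta)=\Tr\big((I-Q_i^{-1})V_{ij}\big)/m+O(\delta),\\
\E[\alpha_i\alpha_j\,\bz^\top Q_j\bz]&=\Tr(Q_i^{-1}V_{ij})/m .
\end{align*}
The sum is $(\bu_i^\top\bu_j+\Tr V_{ij})/m+O(\delta)$, which proves (a).

For (b), let $\bh=\alpha_1Q_1\bz-\alpha_2Q_2\bz$. Then $\E(\tilde\sigma_1g_1-\tilde\sigma_2g_2)^2=m\Tr(\Sigma\,\E[\bh\bh^\top])\le L^2\E\norm{\bh}^2$. Also $|\bz^\top\bh|\le L\norm{\bh}$ and $\norm{(\bu_1-\bu_2)^\top\bz}_2\le L\norm{\bu_1-\bu_2}/\sqrt m$. For (c), diagonalizing $V_i$ and using the triangle inequality gives $\norm{\tilde\sigma_i^2}_2\le C\Tr(V_i)/m$, and $\norm{\bu_i^\top\bz}_4\le C\norm{\bu_i}/\sqrt m$.
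\end{proof}

\subsection{Smooth Losses}

Fix a smooth, convex, non-increasing function $\ell\ge0$ whose derivatives of all orders $\ge1$ are bounded. In this subsection, constants may depend on $\ell$ and on a bound for $\norm{\bv}$. Define
\[
J(\bv,\bu)=\frac{\norm{\bu}^2}{2m}+\frac1m\sum_{i=1}^m\ell(\bv^\top\bb_i+\bu^\top\bz_i),\qquad J(\bv)=\min_{\bu}J(\bv,\bu),
\]
and let $\bth=\bth(\bv)$ be the minimizing $\bu$.

\begin{proposition}\label{prop:smooth}
For any bounded deterministic sequence $\bv=\bv_m$, there is a state with this $\bv$, with $\alpha=-\ell'(Y)$, $Y\ge T$, $|\alpha'|\le\sup\ell''$ and defect $o(1)$, such that:
\begin{enumerate}[label=(\alph*)]
\item $\E_{(\bx,y)}[\varphi(\bx,y,\bv^\top\bb+\bth^\top\bz)]-\E[\varphi(\bx,y,T)]\toP0$ for any $\varphi$ as in \thmref{thm:main}.
\item The laws of $(\bv^\top\bb_1,\,\bv^\top\bb_1+\bth^\top\bz_1)$ and $(\bv^\top\bb,\,Y)$ are at $2$-Wasserstein distance $o(1)$.
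\item $J(\bv)-\bar J(\bv)\toP0$, where $\bar J(\bv):=\frac12\norm{W}^2+\E[\ell(Y)]$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $X\prec r$, or $X=O_\prec(r)$, if for all $q\ge1$ and $\epsilon>0$, the $L^q$ norm of $\norm{X}$ is at most $C_{q,\epsilon}m^\epsilon r$, uniformly in all indices. Such bounds can be added and multiplied. They are preserved by conditional expectations and by maxima over $O(m)$ terms. We have $\norm{Z}\prec1$ by \lemref{lem:sample}. If $\be\prec1$ is independent of example $i$, then $\be^\top\bz_i\prec m^{-1/2}$.

Take an infinite i.i.d.\ sequence of examples, and put $\ell_i(t)=\ell(\bv^\top\bb_i+t)$. For an index set $S$ with $|S|\le m$, let
\[
\bth_S=\arg\min_{\bu}\tfrac12\norm{\bu}^2+\sum_{i\in S}\ell_i(\bu^\top\bz_i),\qquad
R_S=\Big(I+\sum_{i\in S}\ell_i''(\bth_S^\top\bz_i)\bz_i\bz_i^\top\Big)^{-1}.
\]
A superscript $(i)$ means that $i$ is removed from all index sets. We drop the subscript $S$ when it is clear.

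\medskip\noindent\textbf{Step 1: Leaving one example out.}
For $s\in[0,L^2]$, let $a(t,s)$ be the unique solution of $a=-\ell'(t+sa)$. This function and all its derivatives are bounded, and $-\partial_ta=\ell''/(1+s\ell'')$, with $\ell''$ evaluated at $t+sa$. For $i\in S$, put
\[
t_i=\bv^\top\bb_i+\bz_i^\top\bth^{(i)},\qquad s_i=\bz_i^\top R^{(i)}\bz_i,\qquad\bdel_i=\bth-\bth^{(i)}.
\]
By strong convexity, $\norm{\bdel_i}\le C$. By Taylor's theorem, the gradient of the objective at $\bth^{(i)}+a(t_i,s_i)R^{(i)}\bz_i$ equals $\sum_{j\ne i}r_j\bz_j$, where $|r_j|\le C(\bz_j^\top R^{(i)}\bz_i)^2\prec m^{-1}$. This gradient is $O_\prec(m^{-1/2})$. Strong convexity then gives
\begin{equation}\label{eq:loo}
\bdel_i=a(t_i,s_i)R^{(i)}\bz_i+O_\prec(m^{-1/2}),
\end{equation}
and in particular
\begin{equation}\label{eq:deloc}
\be^\top\bdel_i\prec m^{-1/2}\quad\text{whenever $\be\prec1$ is independent of example $i$.}
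\end{equation}

Next, write $R^{-1}=(R^{(i)})^{-1}+\omega_i\bz_i\bz_i^\top+E_i$, where $\omega_i=\ell_i''(\bth^\top\bz_i)$ and
\[
E_i=\sum_{j\in S\setminus\{i\}}\big(\ell_j''(\bz_j^\top\bth)-\ell_j''(\bz_j^\top\bth^{(i)})\big)\bz_j\bz_j^\top .
\]
By \eqref{eq:deloc}, $E_i\prec m^{-1/2}$. Let $\kappa_i=\omega_i/(1+s_i\omega_i)$. The resolvent identity and the Sherman--Morrison formula give
\begin{equation}\label{eq:res}
R=\tilde R-\tilde RE_i\tilde R+O_\prec(m^{-1}),\qquad
\tilde R:=R^{(i)}-\kappa_iR^{(i)}\bz_i\bz_i^\top R^{(i)},\qquad
\bz_i^\top\tilde R=\frac{\bz_i^\top R^{(i)}}{1+s_i\omega_i}.
\end{equation}
We note three consequences. First, $\kappa_i=-\partial_ta(t_i,s_i)+O_\prec(m^{-1/2})$, by \eqref{eq:loo}. Second, $\bz_i^\top R\be\prec m^{-1/2}$ for bounded deterministic $\be$. Third, $\norm{R-R^{(i)}}_F\le C+\norm{E_i}_F\prec1$, since $E_i$ has rank at most $m$.

\medskip\noindent\textbf{Step 2: Concentration of bilinear forms.}
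Call $\psi(\bx,y,t,t')$ \emph{regular} if it is bounded together with its derivatives in $(t,t')$ up to order three, uniformly in $m$. For two index sets $S,S'$, define
\[
M_\psi=m\,\E_{(\bx,y)}\big[\psi(\bx,y,\bth_S^\top\bz,\bth_{S'}^\top\bz)\,\bz\bz^\top\big],
\]
where only the fresh example $(\bx,y)$ is integrated. By \eqref{eq:basic}, we have $\norm{M_\psi}\le C$, $\norm{M_\psi-M_\psi^{(i)}}\le Cm^{-1/2}$ and $\norm{M_\psi-M_\psi^{(i)}}_F\le C$. We claim that for $X\in\{R_S,\,R_SM_\psi R_{S'}\}$ and bounded deterministic $\be,\be'$,
\begin{equation}\label{eq:conc}
\be^\top(X-X^{(i)})\be'\prec m^{-1}\qquad\text{and}\qquad\be^\top(X-\E X)\be'\prec m^{-1/2}.
\end{equation}
The second bound follows from the first, by Burkholder's inequality for the Doob martingale.

For the first bound, expand $X-X^{(i)}$ using \eqref{eq:res} and $M_\psi=M_\psi^{(i)}+(M_\psi-M_\psi^{(i)})$. Up to $O_\prec(m^{-1})$, we get a bounded number of products. Each consists of bounded matrices that are independent of example $i$, and at least one \emph{special} factor. A special factor is either a bounded multiple of $\bz_i\bz_i^\top$, or it is \emph{small}, meaning $E_i$ (for $S$ or $S'$) or $M_\psi-M_\psi^{(i)}$.

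The leftmost special factor contributes $O_\prec(m^{-1/2})$. If it is small, this comes from its norm. Otherwise it comes from the inner product of $\bz_i$ with the independent vector to its left. The same holds for the rightmost special factor. The two gains multiply to $O_\prec(m^{-1})$, unless there is exactly one special factor and it is small. So it remains to bound $\bp^\top E_i\bq$ and $\bp^\top(M_\psi-M_\psi^{(i)})\bq$, for bounded $\bp,\bq$ independent of example $i$.

In the first case, the factor $E_i$ is adjacent to one end of the product. By symmetry we may take $\bp=R_S^{(i)}\be$, with $E_i$ belonging to $S$. Step 1, applied to $S\setminus\{i\}$, gives $\bp^\top\bz_j\prec m^{-1/2}$ for $j\in S\setminus\{i\}$. So the numbers $\nu_j=(\bp^\top\bz_j)(\bq^\top\bz_j)$ satisfy $\sum_j\nu_j^2\prec m^{-1}$ and $\sum_j|\nu_j|\prec1$. By Taylor's theorem and \eqref{eq:deloc},
\[
\bp^\top E_i\bq=\bh^\top\bdel_i+O_\prec(m^{-1}),\qquad\text{where}\quad\bh=\sum_{j\in S\setminus\{i\}}\nu_j\,\ell_j'''(\bz_j^\top\bth^{(i)})\,\bz_j\prec m^{-1/2}.
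\]
Since $\bh$ is independent of example $i$, \eqref{eq:deloc} gives $\bh^\top\bdel_i\prec m^{-1}$.

In the second case, expand $\psi$ around its leave-one-out arguments. The remainder contributes $O(m^{-1})$, because it is $m$ times the expectation of a product of four linear forms in $\bz$. The linear term in $t$ is $\bh^\top\bdel_i$, with $\bh=m\E_{(\bx,y)}[\partial_t\psi\cdot(\bp^\top\bz)(\bq^\top\bz)\bz]$. Again $\norm{\bh}\le Cm^{-1/2}$ and $\bh$ is independent of example $i$, so \eqref{eq:deloc} applies. The linear term in $t'$ is the same. This proves \eqref{eq:conc}.

We can now define the state. For $|S|=m$, let
\[
\bu=\E[\bth_S],\qquad\sigma^2(\bx)=\bz^\top\mathrm{Cov}(\bth_S)\bz,\qquad\bar s(\bx)=\bz^\top\E[R_S]\bz,\qquad\alpha=a(T,\bar s),\qquad Y=T+\bar s\alpha .
\]
Put $A(t)=a(\bv^\top\bb+t,\bar s(\bx))$, and write $A_i$ for this function at example $i$. Applying \eqref{eq:conc} conditionally on example $i$ gives $s_i-\bar s(\bx_i)\prec m^{-1/2}$. Therefore
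\begin{equation}\label{eq:replace}
a(t_i,s_i)=A_i(\bz_i^\top\bth^{(i)})+O_\prec(m^{-1/2}),\qquad\kappa_i=-A_i'(\bz_i^\top\bth^{(i)})+O_\prec(m^{-1/2}).
\end{equation}
Finally, let $B_{S,S'}$ be $M_\psi$ for $\psi=A(t)A(t')$, and let $\Gamma_{S,S'}=R_SB_{S,S'}R_{S'}$.

\medskip\noindent\textbf{Step 3: Asymptotic normality.}
Let $|S|=|S'|=m$, and reveal the examples in $S\cup S'$ in order. Write $\E_{\le i}$ and $\E_{<i}$ for the resulting conditional expectations. The martingale increment $\Delta_{S,i}=(\E_{\le i}-\E_{<i})\bth_S$ vanishes for $i\notin S$. For $i\in S$ it equals $(\E_{\le i}-\E_{<i})\bdel_i$, so \eqref{eq:loo} and \eqref{eq:replace} give
\[
\Delta_{S,i}=\E_{\le i}\big[A_i(\bz_i^\top\bth_S^{(i)})R_S^{(i)}\bz_i\big]+O_\prec(m^{-1/2}).
\]
Here the $\E_{<i}$ term was absorbed into the error, by the first bound in \eqref{eq:basic}.

Let $\bz,\bz'$ come from two independent fresh examples, and condition on these examples as well. Take $\be,\be'\in\{\bz,\bz'\}$. Since they are independent of the training examples, an inner product with either one gains a factor $m^{-1/2}$, both in the main term and in the error. Let $S''$ be obtained from $S'$ by replacing its indices above $i$ with unused ones. This turns a product of two $\E_{\le i}$ terms into a single conditional expectation. Integrating out example $i$, we get for $i\in S\cap S'$ that
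\begin{equation}\label{eq:var}
\begin{aligned}
\E_{<i}\big[(\be^\top\Delta_{S,i})(\be'^\top\Delta_{S',i})\big]
&=\tfrac1m\,\E_{<i}\big[\be^\top\Gamma^{(i)}_{S,S''}\be'\big]+O_\prec(m^{-3/2})\\
&=\tfrac1m\,\be^\top\E[\Gamma_{S,S''}]\be'+O_\prec(m^{-3/2}),
\end{aligned}
\end{equation}
where the second line uses \eqref{eq:conc}. This also applies with $S'=S$.

Now consider $\xi=(\bz^\top\bth_S,\,\bz^\top\bth_{S'},\,\bz'^\top\bth_S,\,\bz'^\top\bth_{S'})$. It has at most $2m$ martingale increments, each $O_\prec(m^{-1/2})$. By \eqref{eq:var}, their conditional covariances are within $O_\prec(m^{-3/2})$ of their means. Replace the increments one at a time, starting from the last, by independent Gaussians with these mean covariances. For a function with bounded derivatives up to order three, Taylor's theorem bounds the cost of each replacement by $O_\prec(m^{-3/2})$. So its expectation at $\xi$, given the fresh examples, is within $O_\prec(m^{-1/2})$ of its expectation at a Gaussian vector with the same mean and covariance.

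By the Efron--Stein inequality and \eqref{eq:deloc}, $\mathrm{Cov}(\bth_S)\prec1$. Hence the covariances between the first two and the last two entries of $\xi$ are $O_\prec(m^{-1/2})$. By Gaussian interpolation, we may set them to zero at a further cost of $O_\prec(m^{-1/2})$.

For a regular $\psi$, let $\bar\psi(\bx,y)$ be its expectation under the Gaussian law matching the first two entries of $\xi$. Put $f=\psi(\bx,y,\bz^\top\bth_S,\bz^\top\bth_{S'})-\bar\psi(\bx,y)$, and define $f'$ likewise from the second fresh example. We have shown that the conditional expectations of $f$ and $ff'$, given the fresh examples, are $O_\prec(m^{-1/2})$. It follows that
\begin{equation}\label{eq:clt}
\E\big[(\E_{(\bx,y)}f)^2\big]=o(1),\qquad
\E\big\|M_\psi-m\E[\bar\psi\,\bz\bz^\top]\big\|_F^2=m^2\E[ff'(\bz^\top\bz')^2]=o(m).
\end{equation}

\medskip\noindent\textbf{Step 4: The matrix equations.}
Write $X\approx X'$ if $\norm{X-X'}_F=o(\sqrt m)$, uniformly in the index $n$ below. For $|S|=|S'|=m$ and $|S\cap S'|=n$, put
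\[
\bar\Gamma_n=\E[\Gamma_{S,S'}],\qquad\gamma_n=\bz^\top\bar\Gamma_n\bz,\qquad\chi_n=\bz^\top\mathrm{Cov}(\bth_S,\bth_{S'})\bz .
\]
The function $\gamma_n$ is bounded. With $S=\{1,\ldots,m\}$ we have $\mathrm{Cov}(\bth_S,\bth_{S'})=\sum_{i\le n}\E[\Delta_{S,i}\Delta_{S,i}^\top]$. So $\chi_n$ increases from $\chi_0=0$ to $\chi_m=\sigma^2$, and by \eqref{eq:var},
\begin{equation}\label{eq:incr}
\chi_n-\chi_{n-1}=\gamma_n/m+O_\prec(m^{-3/2}).
\end{equation}
Given $(\bx,y)$, let $\Psi(\chi)=\E[A(G)A(G')]$, where $G,G'$ are jointly Gaussian with means $\bu^\top\bz$, variances $\sigma^2$ and covariance $\chi$. Gaussian integration by parts shows that $\Psi'(\chi)=\E[A'(G)A'(G')]$ and that $\Psi''$ is bounded. Define
\[
B_n=m\E[\Psi(\chi_n)\bz\bz^\top],\qquad N_n=m\E[\Psi'(\chi_n)\gamma_n\bz\bz^\top].
\]

We start from the identity $R_S+\sum_{i\in S}\bz_i(\omega_i\bz_i^\top R_S)=I$. By \eqref{eq:res} and \eqref{eq:replace},
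\[
\omega_i\bz_i^\top R_S=-A_i'(\bz_i^\top\bth_S^{(i)})\,\bz_i^\top R_S^{(i)}+O_\prec(m^{-1/2}).
\]
Errors $\bh_i\prec m^{-1/2}$ in these rows are harmless, because $\norm{\sum_i\bz_i\bh_i^\top}_F\le\norm{Z}(\sum_i\norm{\bh_i}^2)^{1/2}\prec1$. Take expectations, integrating example $i$ first in the $i$-th term. Then remove the superscripts $(i)$ using the Frobenius bounds of Steps 1 and 2, and apply \eqref{eq:clt} with $\psi=-A'(t)$. The result is $Q^{-1}\E[R_S]\approx I$, where $Q$ is the matrix associated with our state. Hence
\begin{equation}\label{eq:RQ}
\E[R_S]\approx Q .
\end{equation}

Now multiply the same identity on the right by $B_{S,S'}R_{S'}$. By Eqs.~(\ref{eq:res})--(\ref{eq:replace}), the row $\omega_i\bz_i^\top\Gamma_{S,S'}$ equals
\[
-A_i'(\bz_i^\top\bth_S^{(i)})\,\bz_i^\top\Gamma^{(i)}_{S,S'}
-\mathbf 1(i\in S')\,A_i'(\bz_i^\top\bth_S^{(i)})A_i'(\bz_i^\top\bth_{S'}^{(i)})\,\gamma_n(\bx_i)\,\bz_i^\top R_{S'}^{(i)}+O_\prec(m^{-1/2}).
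\]
Taking expectations in the same way gives $Q^{-1}\bar\Gamma_n-\frac nmN_nQ\approx B_nQ$. On the other hand, \eqref{eq:incr} and \eqref{eq:basic} give $(n-1)(B_n-B_{n-1})\approx\frac nmN_n$. Combining the two,
\[
\bar\Gamma_n\approx Q\big(nB_n-(n-1)B_{n-1}\big)Q .
\]
The right side telescopes, so $\frac1m\sum_{n=1}^m\bar\Gamma_n\approx QB_mQ=V$. Summing \eqref{eq:incr} and using \eqref{eq:basic}, we obtain $\norm{\sigma^2-\bz^\top V\bz}_2=o(1)$.

\medskip\noindent\textbf{Step 5: Conclusion.}
The last bound controls the second term of the defect. \eqref{eq:RQ} and \eqref{eq:basic} control the third, since $\alpha$ is bounded. By Steps 1 and 2,
\[
\bv^\top\bb_1+\bth^\top\bz_1=t_1+\bar s(\bx_1)\,a(t_1,\bar s(\bx_1))+O_\prec(m^{-1/2}).
\]
Example 1 is fresh for $\bth^{(1)}$, and $\bz^\top\bdel_1\prec m^{-1/2}$ for a fresh $\bz$. So by Step 3, in conditional expectations of regular functions given example 1, we may replace $t_1$ by $T$ at a cost of $O_\prec(m^{-1/2})$. The optimality condition $\bth=-\sum_i\ell_i'(\bth^\top\bz_i)\bz_i$ and \eqref{eq:basic} now give $\norm{\bu-m\E[\alpha\bz]}=o(\sqrt m)$. Thus the defect is $o(1)$.

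Part (a) follows from \eqref{eq:clt}, by approximating $\varphi$ uniformly with regular functions. For (b), we have just seen that the two laws agree asymptotically on smooth compactly supported functions. Both have bounded fourth moments, by $\norm{\bth_S}^2\le2\sum_{i\in S}\ell_i(0)$ and \lemref{lem:pair}(c). Together these imply (b).

For (c), removing example $i$ changes $mJ(\bv)$ by at most $\ell(t_i)$, which has a bounded second moment. So $\mathrm{Var}(J(\bv))=O(1/m)$ by Efron--Stein. Since $\norm{\bth}^2=-\sum_i\ell_i'(\bth^\top\bz_i)\,\bth^\top\bz_i$, part (b) gives
\[
\E[J(\bv)]=\tfrac12\E[\alpha(Y-\bv^\top\bb)]+\E[\ell(Y)]+o(1).
\]
This equals $\bar J(\bv)+o(1)$ by \lemref{lem:pair}(a).
\end{proof}

\subsection{Proof of \thmref{thm:main}}

For $\lambda\ge0$, define a \emph{$\lambda$-solution} in the same way as a solution, but with $s$ replaced by $\tilde s=\max\{s,\lambda\}$ in the definition of $\alpha$ and in Eqs.~(\ref{eq:w})--(\ref{eq:Q}). It is a state of defect $0$, with $Y=T+s\alpha$. Since $\E[\alpha\bb]=\mathbf 0$, and $Y\le1$ whenever $\alpha>0$, \lemref{lem:pair}(a) gives
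\begin{equation}\label{eq:energy}
\norm{W}^2=\E[\alpha Y]\le\E[\alpha],\qquad\text{with equality for a solution.}
\end{equation}

\begin{lemma}\label{lem:apriori}
Let $\lambda\in[0,1]$. For large $m$, any $\lambda$-solution with $\E[\alpha]\le K$ satisfies $Q\succeq cI$, $s\ge c$ and $\norm{\bv}+\norm{T}_4+\norm{\alpha}_4+\norm{V}\le C$. The constants do not depend on $\lambda$.
\end{lemma}
\begin{proof}
By \eqref{eq:noise}, $\E[1/\tilde s]\le3K/p$. Hence $D=Q^{-1}-I$ has trace at most $Cm$. Let $P$ project onto its eigenvectors with eigenvalue above $\tau$, so that $P$ has rank at most $Cm/\tau$. By a $\frac12$-net and condition 3, the event $\mathcal B=\{\norm{P\bz}>1/(2L)\}$ has probability at most $2\cdot5^{Cm/\tau}e^{-m/(16L^4)}$. For a large constant $\tau$, this is at most $1/(2m)$.

Outside $\mathcal B$ we have $s\ge1/(2L^2(1+\tau))$, so this part of the expectation in \eqref{eq:Q} contributes at most $CI$ to $D$. The contribution $D_{\mathcal B}$ of $\mathcal B$ satisfies $\Tr(QD_{\mathcal B})\le m\Pr(\mathcal B)\le\frac12$, and therefore $D_{\mathcal B}\preceq\frac12Q^{-1}$. Thus $Q^{-1}\preceq CI+\frac12Q^{-1}$, which proves the first two claims.

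By \eqref{eq:energy} and \lemref{lem:pair}(c), $\norm{T-\bv^\top\bb}_4\le C$. Since $\tilde s\le L^2$, \eqref{eq:noise} gives $\E|T|\le C$. Hence $\E|\bv^\top\bb|\le C$, and so $\norm{\bv}\le C$. The bounds on $T$ and $\alpha$ follow, and the bound on $V$ follows from \eqref{eq:basic}.
\end{proof}

\noindent\textbf{Uniqueness.}
For any solution, \eqref{eq:noise} and $s\le L^2$ give $\E[\alpha\mid\bx]\ge c$. Therefore
\begin{equation}\label{eq:curv}
\E\big[\alpha\,|\be^\top\bb|\big]\ge c\norm{\be}\qquad\text{for all }\be\in\reals^k .
\end{equation}
Couple two solutions by \lemref{lem:pair}. Since $Y_2\ge1$, we have $\langle W_1,W_2-W_1\rangle=\E[\alpha_1(Y_2-1)]\ge0$, and likewise with the indices exchanged. Adding the two shows that $W_1=W_2$ and $\E[\alpha_1|Y_2-Y_1|]=0$. The first equality gives $\bu_1=\bu_2$ and $V_1=V_2$. The second gives $\bv_1=\bv_2$, by \lemref{lem:pair}(b) and \eqref{eq:curv}. So $\Pr(T<1\mid\bx,y)$ is the same for both solutions.

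Let $r$ be minimal with $Q_1\preceq rQ_2$. Then $s_1\le rs_2$, and \eqref{eq:Q} gives $Q_1^{-1}\succeq\frac1rQ_2^{-1}+(1-\frac1r)I$. If $r>1$, this contradicts minimality. So $Q_1\preceq Q_2$, and by symmetry $Q_1=Q_2$.

\medskip\noindent\textbf{Smoothing the constraints.}
Given $\epsilon\in(0,\frac14)$, choose $\ell$ as in \propref{prop:smooth}, equal to $0$ on $[1,\infty)$ and with slope $-\epsilon^{-3}$ on $(-\infty,1-\epsilon^3]$. Then $[1-t]_+\le\epsilon^3(1+\ell(t))$. In what follows, $c$ and $C$ do \emph{not} depend on $\epsilon$, and $m\to\infty$ with $\epsilon$ fixed. The subscript $2$ refers to the state provided by \propref{prop:smooth}.

Suppose $\norm{\bv}$ and $\bar J(\bv)$ are at most $C$. Then $\norm{[1-Y_2]_+}_1\le C\epsilon^3$. Also $\norm{[1-Y_2]_+}_4\le\norm{1-T_2}_4\le C$, by \lemref{lem:pair}(c). H\"older's inequality gives
\begin{equation}\label{eq:feas}
\norm{[1-Y_2]_+}_2\le C\epsilon .
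\end{equation}

Write $\hat\bw=(\hat\bv,\hat\bu)$. When (i) holds, \lemref{lem:sample} places $\hat\bv$ in a fixed ball with high probability. Let $\mathcal N$ be a finite $\frac{\epsilon^4}{2L}$-net of this ball. Since $\frac1m\sum_i\norm{\bb_i}\le2L$ with high probability, the point $\bv\in\mathcal N$ nearest to $\hat\bv$ satisfies
\begin{equation}\label{eq:net}
J(\bv)\le J(\bv,\hat\bu)\le J(\hat\bv,\hat\bu)+\epsilon=\frac{\norm{\hat\bu}^2}{2m}+\epsilon .
\end{equation}
As $\mathcal N$ does not depend on $m$, \propref{prop:smooth} applies to all its points at once.

\medskip\noindent\textbf{(i) implies (ii).}
Assume $K\ge1$, and put $K_1=2K+3$. Let $c_0\le1$ be the lower bound on $s$ that \lemref{lem:apriori} gives for $K_1$. We may assume that $\Sigma$ is positive definite, since on its kernel we can take $\bu=\mathbf 0$, $Q=I$ and $V=0$.

Given $0\preceq Q\preceq I$ and $V\succeq0$, set $\lambda=\max\{c_0,\,\Tr(V)/m-K_1\}$ and $\tilde s=\max\{s,\lambda\}$. Using $\tilde s$ in place of $s$, define $\bw$ by \eqref{eq:w}, and then $T$ and $\alpha$. Define $Q_+$ by \eqref{eq:Q}, and $V_+=mQ_+\E[\alpha^2\bz\bz^\top]Q_+$. Comparing $\bw$ with $\mathbf 0$ in \eqref{eq:w} gives
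\[
\E[\alpha^2]\le\frac{1+\E[\sigma^2]}{\lambda^2}\le\frac{1+L^2(\lambda+K_1)}{\lambda^2}\le C_0,
\]
for a constant $C_0$ independent of $m$. So $\Tr V_+\le mL^2C_0$. We also have $Q_+\succeq(1+L^2/c_0)^{-1}I$. If $\Tr V\le mL^2C_0$, then $\tilde s$ is bounded, and \eqref{eq:noise} gives $V_+\succeq\zeta I$ for some $\zeta>0$ that depends on the distribution but not on $(Q,V)$.

Thus $(Q,V)\mapsto(Q_+,V_+)$ maps the compact convex set
\[
\{(Q,V):~0\preceq Q\preceq I,~~V\succeq\zeta I,~~\Tr V\le mL^2C_0\}
\]
into itself. It is continuous there, because the objective in \eqref{eq:w} is strongly convex and $\sigma$ is bounded away from $0$. Brouwer's theorem provides a $\lambda$-solution, to which we give the subscript $1$. It has $\norm{\alpha_1}_2^2\le C_0$ and Lipschitz constant at most $1/c_0$.

By (i), \eqref{eq:net} and \propref{prop:smooth}(c), for large $m$ some $\bv\in\mathcal N$ has $\bar J(\bv)\le K$. Couple its state with state $1$. By \lemref{lem:pair}(a), \eqref{eq:feas} and \eqref{eq:energy},
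\[
\E[\alpha_1]-C\sqrt{C_0}\,\epsilon-o(1)\le\langle W_1,W_2\rangle\le\tfrac12\norm{W_1}^2+\tfrac12\norm{W_2}^2\le\tfrac12\E[\alpha_1]+K .
\]
For small $\epsilon$ and large $m$, this gives $\E[\alpha_1]\le K_1$. By \eqref{eq:energy}, $\Tr(V_1)/m\le K_1$, so $\lambda=c_0$. \lemref{lem:apriori} then gives $s\ge c_0$. Hence $\tilde s=s$, and state $1$ is a solution.

\medskip\noindent\textbf{Comparing a solution with the smooth problem.}
From now on assume (ii). Give the solution the subscript $1$, and put $F=\frac12\E[\alpha_1]=\frac12\norm{W_1}^2$. \lemref{lem:apriori} supplies the bounds needed in \lemref{lem:pair} and \propref{prop:smooth}.

First take $\bv=\bv_1$. Since $\ell(Y_1)=0$, convexity gives $\ell(Y_2)\le\alpha_2(Y_1-Y_2)$. By \lemref{lem:pair}(a),
\begin{equation}\label{eq:upper}
\bar J(\bv_1)\le\tfrac12\norm{W_2}^2+\langle W_2,W_1-W_2\rangle+o(1)\le F+o(1).
\end{equation}

Next take any bounded $\bv$ with $\bar J(\bv)\le F+3\epsilon$. We have $\langle W_1,W_2-W_1\rangle=\E[\alpha_1(Y_2-1)]+o(1)$, and $Y_1=1$ whenever $\alpha_1>0$. So \eqref{eq:feas} gives, for large $m$,
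\[
\bar J(\bv)\ge\tfrac12\norm{W_2}^2\ge F+\tfrac12\norm{W_2-W_1}^2+\E\big[\alpha_1|Y_2-Y_1|\big]-C\epsilon .
\]
Both middle terms on the right are therefore at most $C\epsilon$. By \lemref{lem:pair}(b) and \eqref{eq:curv}, it follows that $\norm{\bv-\bv_1}\le C\sqrt\epsilon$. Using \lemref{lem:pair}(b) once more, we conclude that
\begin{equation}\label{eq:stable}
\bar J(\bv)\le F+3\epsilon\quad\Longrightarrow\quad\bar J(\bv)\ge F-C\epsilon~~\text{ and }~~\norm{T_2-T_1}_2\le C\sqrt\epsilon .
\end{equation}

\medskip\noindent\textbf{(ii) implies (i).}
Fix $\gamma\in(0,1)$ and put $\tau=2F+\gamma$. Suppose that no vector of squared norm at most $\tau m$ has margin $1$ on the sample. Then the convex hull of the $y_i\bx_i$ contains a point of squared norm less than $1/(\tau m)$. Rescaling, there are $\beta_i\ge0$ with $\sum_i\beta_i=\tau m$ and $\norm{\sum_i\beta_iy_i\bx_i}^2\le\tau m$. On the event of \lemref{lem:sample}, $\norm{\bbeta}^2\le Cm$.

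Let $\bw'=(\bv_1,\bth(\bv_1))$ and $r^2=\frac1m\sum_i[1-y_i\bx_i^\top\bw']_+^2$. Then
\[
\tau m-Cmr\le\sum_i\beta_iy_i\bx_i^\top\bw'\le\tfrac12\big(\tau m+\norm{\bw'}^2\big).
\]
By \eqref{eq:upper} and \propref{prop:smooth}(c), $\norm{\bw'}^2\le(2F+\gamma/2)m$ with high probability, in which case $r\ge c\gamma$. But $\E[r^2]\le C\epsilon^2+o(1)$, by \propref{prop:smooth}(b) and \eqref{eq:feas}. So our supposition has probability at most $C\epsilon^2/\gamma^2+o(1)$. Since $\epsilon$ is arbitrary, with high probability $\hat\bw$ exists and $\norm{\hat\bw}^2\le(2F+\gamma)m$.

\medskip\noindent\textbf{The margin and the predictions.}
Take $\gamma=2\epsilon$, and let $\bv\in\mathcal N$ be nearest to $\hat\bv$. By \eqref{eq:net}, with high probability $J(\bv)\le J(\bv,\hat\bu)\le F+2\epsilon$, and hence $\bar J(\bv)\le F+3\epsilon$. Then \eqref{eq:stable} gives $J(\bv)\ge F-C\epsilon$.

This has two consequences. By \eqref{eq:net}, $\norm{\hat\bw}^2/m\ge2F-C\epsilon$. By strong convexity of $J(\bv,\cdot)$, $\norm{\hat\bu-\bth(\bv)}^2\le C\epsilon m$. The latter implies that $y\bx^\top\hat\bw$ is within $C\sqrt\epsilon$ of $\bv^\top\bb+\bth(\bv)^\top\bz$, in $L^2$ over the test example. Combining this with \propref{prop:smooth}(a) and \eqref{eq:stable}, the difference in \eqref{eq:law} is $O(\sqrt\epsilon)$ with high probability. Letting $\epsilon\to0$ completes the proof. \qed

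\subsection{Proofs of Corollary~\ref{cor:err} and \thmref{thm:benign}}

Let $(\bw,Q,V)$ be the solution, which satisfies the bounds of \lemref{lem:apriori}. Since $\E[\alpha^2\mid\bx]\ge c$, we have $V\succeq cmQ\Sigma Q$.

The first claim of the corollary follows from \eqref{eq:law}, by bounding $\mathbf 1(t\le0)$ between two ramp functions. If $m\Sigma\succeq cI$, then $\sigma\ge c$. So $T$ has a bounded density, and the second claim follows.

For the theorem, we first show that
\begin{equation}\label{eq:rho}
c\rho_m\le\E[\sigma^2]\le C\sqrt{\rho_m}\qquad\text{and}\qquad\E\big|\norm{\bz}^2-s\big|\le C\rho_m .
\end{equation}
Let $h=m\,\bz^\top Q\Sigma Q\bz$, which lies in $[0,C]$ and depends only on $\bx$. Then $\E[\sigma^2]=\Tr(V\Sigma)=\E[\alpha^2h]$. Since $cI\preceq Q\preceq I$, the mean $\E[h]=m\Tr(Q\Sigma Q\Sigma)$ lies between $c\rho_m$ and $\rho_m$. The lower bound now follows from $\E[\alpha^2\mid\bx]\ge c$, and the upper bound from Cauchy--Schwarz. The last inequality follows from $0\preceq I-Q\preceq Q^{-1}-I\preceq Cm\Sigma$.

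\emph{Part 1.} Let $\alpha^\circ=[1-y\bx^\top\bw]_+/\norm{\bz}^2$. If $\rho_m\to0$, then $\norm{\alpha-\alpha^\circ}_2\to0$, by \eqref{eq:rho} and \lemref{lem:apriori}. By \eqref{eq:w}, the derivative of the objective in \eqref{eq:wcirc} at $\bw$, in a direction $\bh$, equals $2\E[(\alpha-\alpha^\circ)\,y\bx^\top\bh]$. That objective is strongly convex with respect to $\norm{\bh_{|k}}^2+\norm{\bh_{|d-k}}^2/m$, which is at least $c\norm{\bx^\top\bh}_2^2$. Hence $\norm{\bx^\top(\bw-\bw^\circ)}_2\to0$, and so $\norm{T-y\bx^\top\bw^\circ}_2\to0$. Now apply \eqref{eq:law} with $\varphi=\min\{1,|t-y\bx^\top\bw^\circ|\}$.

\emph{Part 2.} We have $\mathrm{err}(\hat\bw)\ge p+(1-2p)\Pr_{\bx}(y^\circ(\bx)\,\bx^\top\hat\bw\le0)$. Apply \eqref{eq:law} with $\varphi=\min\{1,[-y\,y^\circ(\bx)\,t]_+\}$. Up to a term that vanishes in probability, the last probability is at least
\[
\Pr\big(\sigma g\le-1-|\bx^\top\bw|\big).
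\]
Suppose $\rho_m\ge\rho$. Since $\sigma\le C$, \eqref{eq:rho} shows that $\sigma^2\ge c\rho$ with probability at least $c\rho$. Since $\E(\bx^\top\bw)^2\le C$, at least half of that probability also has $|\bx^\top\bw|\le C/\sqrt\rho$. So the displayed probability is bounded below by a positive number independent of $m$.

\emph{Part 3.} By Part 2, $\rho_m\to0$ is necessary. If it holds, then Part 1 and the extra hypothesis show that $\bx^\top\hat\bw$ and $\bx^\top\bw^\circ$ are non-zero and have the same sign, outside a set of inputs whose measure vanishes in probability. Therefore
\[
\mathrm{err}(\hat\bw)-p-(1-2p)\Pr\big(y^\circ(\bx)\,\bx^\top\bw^\circ\le0\big)\toP0,
\]
which proves the claim. \qed

\end{document}
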